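# An Interior Point Algorithm with Subexponential Smoothed Complexity for Non-Linear Programming without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized penalty-barrier algorithm is presented for non-convex programs with $n$ variables and $m$ constraints. The problem functions have Lipschitz Hessians, and the linear term of the objective and the right-hand sides carry Gaussian noise of size $\sigma$. An exact penalty function is required to confine the iterates to a ball. No constraint qualification, strict complementarity or second order condition is assumed. Let $P$ be a sufficiently large bound on $n+m$, $1/\sigma$, the radius of the ball, and the size and smoothness constants of the functions. Except with probability $1/P$, the algorithm reaches a certified region of quadratic convergence of the Newton method in $P^{O(\exp(2\sqrt{\ln m}))}$ iterations of real arithmetic. A further $O(\log\log(1/\epsilon))$ steps bring it within $\epsilon$ of its limit. For inequality constraints and a feasible starting point chosen independently of the noise, the limit is a local minimizer satisfying linear independence, strict complementarity and second order sufficiency. In general it is either such a minimizer or an infeasible strict local minimizer of the penalty function. The bound is polynomial for fixed $m$, and is $\exp((n+m)^{o(1)})$ when $P$ is polynomial in $n+m$.

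**Key Words:** Non-linear programming, interior point methods, exact penalty function, constraint qualification, smoothed analysis, convergence analysis.

## 1 Introduction

This paper studies how long a descent method for a non-convex program must run before it can hand over to the Newton method. The question comes from the interior point algorithm of Akrotirianakis and Rustem [2]. That algorithm decreases a penalty-barrier merit function with a finite penalty parameter, and then switches to the residual of the optimality conditions. The switch is intended to occur close to a local minimizer. The analysis in [2] assumes linear independence of the active constraint gradients, strict complementarity and second order sufficiency. It gives no bound on the work needed before the switch is safe. We call a local minimizer with these three properties *regular*.

In the worst case no good bound can be expected. Ahmadi and Zhang [1] show that, unless P = NP, no polynomial algorithm finds a point near a local minimizer of a quadratic function over a polytope. Fearnley *et al.* [11] show that computing a KKT point of a box-constrained quadratic program is CLS-complete. Kontogiannis *et al.* [15] prove PLS-completeness for approximate second order points. The general upper bounds, such as those of Hinder and Ye [13] and Cartis *et al.* [6], are polynomial in $1/\epsilon$. They concern points with small residuals, which may be far from every minimizer.

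The usual justification of the regularity assumptions is the theorem of Spingarn and Rockafellar [19]. For sufficiently smooth data, they hold after almost every perturbation of the linear objective term and the right-hand sides. This theorem does not provide useful margins. For example, the critical values of $\sum_{i\le n}2^{-i}(3x_i^2-2x_i^3)$ come within $2^{-n}$ of every right-hand side in $[0,1]$. If only the Hessians are Lipschitz, critical values can fill an interval [20]. An algorithm therefore has to avoid the degenerate points.

We show that this can be done in subexponential time, for Gaussian perturbations of the same data, provided that the Hessians are Lipschitz and the penalty function confines the iterates to a ball. For inequality constraints and a feasible start, all three regularity assumptions become conclusions, and a polynomially bounded penalty parameter suffices (Theorem 2). With equality constraints or an infeasible start the problem may have no feasible point, and the algorithm may instead end at a nearly stationary point of the constraint violation (Theorem 1).

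These are smoothed complexity results in the sense of Spielman and Teng [18], whose analysis of the termination of interior point methods for linear programming [17] is the closest antecedent. Smoothed bounds are also known for local max-cut [3], for the Burer–Monteiro method [7], and for convex and gradient dominated functions [8]. To our knowledge, no subexponential bound was known for general non-linear constraints in the absence of a constraint qualification.

The algorithm follows approximate minimizers along a random path of problems which ends at the given one. This is related in spirit to randomized homotopy methods [5] and to stochastic localization [10]. Without a constraint qualification, the multipliers may jump along the path, and the changing right-hand sides may repeatedly raise the merit function. Three devices deal with this.

1. The objective follows a Gaussian walk and the right-hand sides follow a Cauchy walk. When the former moves by $t$, the latter move by about $t^2$, and the iterate moves by at most a polynomial multiple of $t$.
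2. Dependent gradients and weakly active constraints are counted by a single integer, defined through all the approximate multipliers.
3. The perturbations which keep this integer large lie near one algebraic hypersurface of moderate degree. The hypersurface is found by counting coefficients, as in the polynomial method [9]. Tubes around varieties are also used in [7].

Section 2 recalls exact penalty functions, and section 3 introduces the merit function. Section 4 describes the algorithm. Section 5 establishes its convergence and complexity, and section 6 contains our conclusions.

## 2 Exact Penalty Methods

Let $n,m\ge1$ and $\mathcal E\subseteq\{1,\dots,m\}$. Consider the problem

$$\min\ f(x)+a^\top x\quad\text{subject to}\quad g_i(x)+b_i=0\ \ (i\in\mathcal E),\qquad g_i(x)+b_i\le0\ \ (i\notin\mathcal E).\tag{1}$$

Write $s=g(x)+b$ and $s_i^+=\max\{s_i,0\}$. Let $J$ be the Jacobian of $g$, and let $J_I$ consist of its rows in $I$. We regard $\mathbb R^I$ as a subspace of $\mathbb R^m$. Unmarked norms are Euclidean or operator norms, and $\mathbf 1$ is the vector of ones.

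The constraint violation and the exact penalty function are

$$\theta(x)=\sum_{i\notin\mathcal E}s_i^++\tfrac12\sum_{i\in\mathcal E}|s_i|,\qquad \Pi(x)=f(x)+a^\top x+c\,\theta(x).$$

Set $f_0=f/c-\frac12\sum_{i\in\mathcal E}g_i$ and $\alpha=a/c$. Up to an additive constant,

$$\Pi(x)/c=f_0(x)+\alpha^\top x+\sum_{i=1}^m s_i^+.\tag{2}$$

Thus the two kinds of constraint can be treated alike. Define

$$L(x,y)=f_0(x)+\alpha^\top x+y^\top s,\qquad W(x,y)=\nabla^2_{xx}L(x,y).$$

**Lemma 1** *Let $f,g$ be twice continuously differentiable near $x_*$, and let $I=\{i:s_i(x_*)=0\}$. Suppose that $y$ satisfies $\nabla_xL(x_*,y)=0$, with $0<y_i<1$ for $i\in I$, $y_i=1$ if $s_i(x_*)>0$, and $y_i=0$ if $s_i(x_*)<0$. Suppose also that $J_I$ has full row rank and $W(x_*,y)$ is positive definite on $\ker J_I$. Then $x_*$ is a strict local minimizer of $\Pi$, and one of the following holds.*

*(a) $x_*$ is a regular local minimizer of (1), with multipliers of magnitude at most $c$.*

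*(b) $x_*$ is infeasible, and $\theta$ has a Clarke subgradient at $x_*$ of norm $\|\nabla f(x_*)+a\|/c$.*

**Proof** Near $x_*$, the right side of (2) equals $L(x,y)+\sum_{i\in I}(s_i^+-y_is_i)$. Each summand is at least $\min\{y_i,1-y_i\}|s_i|$. Hence, for any $C>0$, the right side of (2) is at least $L(x,y)+C\|s_I\|^2$ in a neighborhood of $x_*$, with equality at $x_*$. This lower bound has zero gradient at $x_*$, and its Hessian $W+2CJ_I^\top J_I$ is positive definite for large $C$. Thus $x_*$ is a strict local minimizer of $\Pi$.

Let $\tilde y_i=y_i-\frac12$ for $i\in\mathcal E$, and $\tilde y_i=y_i$ otherwise. If $x_*$ is feasible, (a) holds with multipliers $c\tilde y$. Otherwise (b) holds with the subgradient $J^\top\tilde y=-(\nabla f(x_*)+a)/c$. •

## 3 The Penalty-Barrier Merit Function

As in the interior point penalty method of Gould *et al.* [12], we replace $s_i^+$ by an elastic variable and apply a logarithmic barrier. For scalar $s$ let

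$$\psi(s)=\min_{p>\max\{s,0\}}\{p-\mu\ln p-\mu\ln(p-s)\}-\text{const},$$

where the constant makes $\psi(0)=0$. The derivative $y=\psi'(s)$ is the solution in $(0,1)$ of

$$s=\frac{\mu}{1-y}-\frac{\mu}{y}.$$

Hence $y\ge\frac12$ exactly when $s\ge0$. This equation and its derivatives give

$$|s|\min\{y,1-y\}\le\mu,\qquad 0<\psi''(s)\le\min\{1/\mu,\ \mu/s^2\},\qquad|\psi'''(s)|\le\mu^{-2}.\tag{3}$$

In particular $\min\{y,1-y\}\le\sqrt{\mu/(2|s|)}$. Integration yields

$$|(\psi(s)-s^+)-(\psi(\bar s)-\bar s^+)|\le2\sqrt{\mu|s-\bar s|}.\tag{4}$$

The merit function is the smoothed form of (2),

$$\Phi(x;\alpha,b)=f_0(x)+\alpha^\top x+\sum_{i=1}^m\psi(g_i(x)+b_i).$$

With $y_i=\psi'(s_i)$, its derivatives are

$$\nabla\Phi=\nabla_xL(x,y),\qquad\nabla^2\Phi=W(x,y)+\sum_i\psi''(s_i)\nabla g_i\nabla g_i^\top.\tag{5}$$

## 4 Description of the Algorithm

The starting point is fixed before the noise is drawn, and we take it as the origin.

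**Assumptions:**

**A1:** The functions $f,g_1,\dots,g_m$ are twice continuously differentiable on $\Omega=\{\|x\|\le R\}$, where $R\ge3$. On $\Omega$, their values, gradients and Hessians have norm at most $M$, and their Hessians are $M$-Lipschitz.

**A2:** The entries of $a$ and $b$ are independent $\mathcal N(0,\sigma^2)$ variables, where $0<\sigma\le1$.

The algorithm is given an integer

$$P\ge\max\{P_0,\ n+m,\ M,\ R,\ 1/\sigma\},\tag{6}$$

where $P_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute. For $x\in\Omega$ and $y\in[0,1]^m$, the number $P^2$ bounds the norms of $\nabla_xL-\alpha$, $W$, $J$ and the bilinear map $\nabla^2g$. It also bounds their Lipschitz constants in $x$ and in $y$. We use these bounds without further comment.

Let $l_*$ be the least positive integer with $5^{l_*(l_*+1)/2}>m$. Since $5^{l_*(l_*-1)/2}\le m$, we have

$$5^{l_*}\le5\min\{m,\ \exp(2\sqrt{\ln m})\}.\tag{7}$$

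The parameters are

$$c=P^8,\qquad r_l=P^{-500\cdot5^l},\qquad\omega=r_{l_*},\qquad\eta=\omega^5,\qquad\mu=\omega^{30},\qquad K=P^{-24}\eta^{-2}.$$

We call problem (1) *confined* if

$$\Pi(x)\ge\Pi(0)+1\quad\text{whenever }R-2\le\|x\|\le R.$$

This takes the place of the customary assumption of bounded iterates. It holds, for example, if $\|a\|\le P$ and $\theta(x)\ge\theta(0)+1/P$ on this shell.

Superscript $j$ denotes outer iterations, and $\Phi_j=\Phi(\cdot\,;\alpha^j,b^j)$. Ties and choices of eigenvectors are resolved by a fixed measurable rule.

**Algorithm 1**

**STEP 0: Random path.** Draw $N$ uniformly from $\{K,\dots,2K-1\}$. Draw vectors $\xi^j\in\mathbb R^n$ with standard Gaussian entries and $\zeta^j\in\mathbb R^m$ with standard Cauchy entries, all independent. Set $(\alpha^N,b^N)=(a/c,b)$, and define the earlier parameters by

$$\alpha^j-\alpha^{j-1}=\eta\xi^j,\qquad b^j-b^{j-1}=\eta^2(\zeta^j-P^{20}\mathbf 1).\tag{8}$$

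**STEP 1: Outer iterations.** For $j=0,\dots,N$:

- *Step 1.1:* Let $x$ minimize $\Phi_j$ among $0,x^0,\dots,x^{j-1}$.
- *Step 1.2:* If $\|x\|>R-1$, or if
$$\|\nabla\Phi_j(x)\|\le\mu\quad\text{and}\quad\lambda_{\min}(\nabla^2\Phi_j(x))\ge-\mu,\tag{9}$$
set $x^j=x$ and proceed to the next $j$.
- *Step 1.3:* If $\|\nabla\Phi_j\|>\mu$, let $d=-\nabla\Phi_j/\|\nabla\Phi_j\|$. Otherwise let $d$ be a unit eigenvector for the least eigenvalue of $\nabla^2\Phi_j$, with $d^\top\nabla\Phi_j\le0$. Replace $x$ by $x+\mu^4d$ and go to Step 1.2.

**STEP 2: Switching test.** At $x=x^N$, let $I=\{i:|s_i|\le\omega\}$. Set $y_i=\psi'(s_i)$ for $i\in I$, $y_i=1$ if $s_i>\omega$, and $y_i=0$ if $s_i<-\omega$. Report failure unless all of the following hold:

- (T1) $\|x\|\le R-2$;
- (T2) $\omega^2\le y_i\le1-\omega^2$ for $i\in I$;
- (T3) $\|J_I^\top v\|\ge\omega^2\|v\|$ for $v\in\mathbb R^I$;
- (T4) $d^\top W(x,y)d\ge\omega\|d\|^2$ for $d\in\ker J_I$.

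**STEP 3: Newton iterations.** Starting from $(x,y_I)$, apply the Newton method to $F(x,y_I)=(\nabla_xL(x,y),\,s_I(x))=0$. Keep the other components of $y$ fixed.

Up to an irrelevant constant, each $\Phi_j$ is obtained from the perturbed objective and constraints by known shifts. The algorithm therefore does not need to know $a$ or $b$ separately.

### 4.1 Inner iterations

**Lemma 2** *Each outer iteration executes Step 1.3 at most $\mu^{-10}$ times. Moreover $x^j\in\Omega$, and*

$$\Phi_j(x^j)\le\min\{\Phi_j(0),\Phi_j(x^0),\dots,\Phi_j(x^{j-1})\}.\tag{10}$$

*If $\|x^j\|\le R-1$, then $x^j$ satisfies (9).*

**Proof** By (3) and (5), $\nabla^2\Phi_j$ has norm at most $\mu^{-2}$ and Lipschitz constant at most $\mu^{-3}$ on $\Omega$. All steps remain in $\Omega$. A gradient step decreases $\Phi_j$ by at least $\mu^4\|\nabla\Phi_j\|/2$. An eigenvector step decreases it by at least $\mu^9/2-\mu^9/6$.

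The oscillation of $\Phi_j$ on $\Omega$ is at most $2P(P^2+\|\alpha^j\|)$. If $\|\alpha^j\|\le2P^2$, there are therefore at most $18P^3\mu^{-9}$ steps. Otherwise $\|\nabla\Phi_j\|\ge\|\alpha^j\|/2$ throughout $\Omega$, and there are at most $12P\mu^{-4}$ steps. The other claims follow from Steps 1.1 and 1.2. •

When (T1) holds, Lemma 2 and (3) show that the vector $y$ of Step 2 satisfies

$$\|\nabla_xL(x^N,y)\|\le\mu+P^3\mu/\omega\le\omega^{28}.\tag{11}$$

### 4.2 Switching rule

We use the Kantorovich theorem [16, §12.6] in the following form. Suppose that $\|F'(w_0)^{-1}\|\le\beta$, the first Newton step has length at most $\delta$, and $F'$ is $\Lambda$-Lipschitz on a ball about $w_0$ of radius greater than $2\delta$. If $\beta\Lambda\delta\le1/4$ and $\beta\Lambda\ge1$, the Newton iterates converge to a zero within $2\delta$ of $w_0$. The error after $j$ steps is at most $2^{-2^j}$.

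**Lemma 3** *If the switching test is passed, Step 3 converges, with error at most $2^{-2^j}$ after $j$ steps, to a pair satisfying the hypotheses of Lemma 1. At the limit $s_I=0$, and every other $s_i$ has the same sign as at $x^N$.*

**Proof** By (T2) and (3), $|s_i|\le\omega^{28}$ for $i\in I$. With (11), this gives $\|F\|\le\omega^{27}$.

Suppose that $F'$ maps $(d,v)$ to a vector of norm at most one, so that $\|Wd+J_I^\top v\|\le1$ and $\|J_Id\|\le1$. By (T3), the component of $d$ orthogonal to $\ker J_I$ has norm at most $\omega^{-2}$. By (T4), the other component has norm at most $(1+P^2\omega^{-2})/\omega$. Thus $\|d\|\le\omega^{-4}$, and (T3) gives $\|v\|\le(1+P^2\omega^{-4})\omega^{-2}$. Hence $\|F'^{-1}\|\le\omega^{-7}$.

On the ball of radius $\omega^3$, $F'$ is $P^3$-Lipschitz. The Kantorovich theorem therefore applies with $\delta=\omega^{20}$. Within distance $2\omega^{20}$, the components of $y_I$ remain in $(0,1)$, the constraints outside $I$ keep their signs, $J_I$ keeps full row rank, and $F'$ remains non-singular. So the restriction of $W$ to $\ker J_I$ remains non-singular, and by continuity it remains positive definite. •

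### 4.3 The random path

For the analysis we introduce the *forward process*. It starts from $(\alpha^0,b^0)=(a/c,b)$, uses the increments (8), and performs Step 1 for $j=0,\dots,3K$. Its state is $z^j=(x^j,\alpha^j,b^j)$. In this process the increments after time $j$ are independent of the history up to time $j$, and $N$ is independent of the whole path. The switching test is applied to $z^N$, with the parameters $(\alpha^N,b^N)$.

A standard Cauchy variable satisfies $\Pr(|\zeta|>u)\le1/u$. Using (7), we obtain

$$\mathbb E\min\{\eta^2|\zeta|,4P\}\le\eta^2\bigl(1+\ln(4P/\eta^2)\bigr)\le P^2\eta^2.\tag{12}$$

Let $Z=\eta^2\sum_{j=1}^{2K}\|\zeta^j\|_1$. Then $\mathbb E\min\{Z,1\}\le2P^{-21}$, and so

$$\Pr(Z>P^{-10})\le2P^{-11}.\tag{13}$$

**Lemma 4** *The laws of $(N,z^0,\dots,z^N)$ in Algorithm 1 and in the forward process differ by $O(P^{-2})$ in total variation.*

**Proof** Condition on $N$ and the increments. Both runs are then the same function of $(c\alpha^0,b^0)$. This vector is Gaussian in both cases, with independent entries of variance $\sigma^2$. The two means differ by $(c(\alpha^N-\alpha^0),b^N-b^0)$. The conditional distance is therefore at most

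$$\min\{1,\ Pc\|\alpha^N-\alpha^0\|+P\|b^N-b^0\|\}.$$

Now $\mathbb E\|\alpha^N-\alpha^0\|\le\sqrt{2P}\,P^{-12}$ and $\|b^N-b^0\|\le2\sqrt P\,P^{-4}+Z$. The result follows from (13). •

## 5 Global Convergence

Until section 5.5, the iterates are those of the forward process.

### 5.1 Movement of the iterates

Two triples $z=(x,\alpha,b)$ and $\bar z=(\bar x,\bar\alpha,\bar b)$, with $x,\bar x\in\Omega$, are called *$t$-close* if

$$\|x-\bar x\|\le P^{30}t,\qquad\|\alpha-\bar\alpha\|\le P^{30}t,\qquad\|b-\bar b\|\le P^{30}t^2.$$

Let $1\le h\le K$ and $t=\eta\sqrt h$. By the stability of the Gaussian and Cauchy laws,

$$\left(\frac{\alpha^j-\alpha^{j-h}}{t},\ \frac{b^j-b^{j-h}}{t^2}\right)\quad\text{has the law of}\quad(\xi^1,\ \zeta^1-P^{20}\mathbf 1).\tag{14}$$

Its coordinates are independent and have densities bounded by one.

**Lemma 5** *The states $z^N$ and $z^{N-h}$ are $t$-close except with probability $12P^{-3}$. The same holds for $z^{N+1}$ and $z^N$, with $t=\eta$.*

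**Proof** Let $\hat\Phi_j=\Phi_j-\Phi_j(0)$ and $\phi_j=\mathbb E\hat\Phi_j(x^j)$. Since $\mathbb E\|\alpha^j\|\le1$, we have $-2P^3\le\phi_j\le0$.

The difference $\psi(g_i(x)+b_i)-\psi(g_i(0)+b_i)$ is 1-Lipschitz in $b_i$ and has magnitude at most $2P$. Hence, uniformly on $\Omega$,

$$|\hat\Phi_j(x)-\hat\Phi_{j-1}(x)-(\alpha^j-\alpha^{j-1})^\top x|\le V_j:=\sum_i\min\{|b_i^j-b_i^{j-1}|,4P\}.$$

By (12), $\mathbb EV_j\le2P^{21}\eta^2$.

Fix $j$ with $K\le j\le2K$, and let $u=\alpha^{j+h}-\alpha^j$. Apply (10) at time $j+h$ to the candidates $x^{j-h}$ and $x^j$. Then use $\hat\Phi_j(x^j)\le\hat\Phi_j(x^{j-h})$. This gives

$$\hat\Phi_{j+h}(x^{j+h})\le\hat\Phi_{j-h}(x^{j-h})+(\alpha^j-\alpha^{j-h})^\top x^{j-h}+\min\{u^\top x^{j-h},u^\top x^j\}+\sum_{i=j-h+1}^{j+h}V_i.$$

The second term on the right has mean zero. Since $u$ is independent of $(x^{j-h},x^j)$, the third has mean $-t\,\mathbb E\|x^j-x^{j-h}\|/\sqrt{2\pi}$. Therefore

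$$\frac{t}{\sqrt{2\pi}}\,\mathbb E\|x^j-x^{j-h}\|\le\phi_{j-h}-\phi_{j+h}+4P^{21}t^2.$$

On summing over $j$, the differences of the $\phi_j$ telescope to at most $4hP^3=4KP^{27}t^2$. Thus

$$\frac1K\sum_{j=K}^{2K}\mathbb E\|x^j-x^{j-h}\|\le11P^{27}t.$$

By Markov's inequality, the condition on $x$ fails with probability at most $11P^{-3}$ in either assertion. By (14), the other two conditions fail with total probability less than $P^{-3}$. •

### 5.2 A measure of degeneracy

For a triple $z=(x,\alpha,b)$ and a tolerance $r>0$, define the nearly active set and the set of approximate multipliers by

$$I(z,r)=\{i:|s_i|\le r\},$$

$$Y(z,r)=\{y\in[0,1]^m:\ \|\nabla_xL(x,y)\|\le r,\ \ y_i=1\text{ if }s_i>r,\ \ y_i=0\text{ if }s_i<-r\}.$$

The *degeneracy* of $z$ is

$$k(z,r)=\max_{y\in Y(z,r)}\#\{i\in I(z,r):y_i\in\{0,1\}\},$$

with $k(z,r)=0$ if $Y(z,r)$ is empty. All three objects are non-decreasing in $r$. Because the maximum ranges over all approximate multipliers, $k$ also detects dependent gradients.

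**Lemma 6** *Suppose that $Y(z,r/2)\ne\emptyset$. If $U$ is a subspace of $\mathbb R^{I(z,r)}$ on which $\|J^\top v\|\le(r/P)\|v\|$, then $\dim U\le k(z,r)$.*

**Proof** Take $y\in Y(z,r/2)$. The polytope $(y+U)\cap[0,1]^m$ is non-empty and has diameter at most $\sqrt m\le P/2$. It is therefore contained in $Y(z,r)$. At any of its vertices, at least $\dim U$ coordinates in $I(z,r)$ equal 0 or 1. •

We also need a bound on the probability of falling near a hypersurface. Sharper tube estimates are available [4]. The short argument below follows an idea of Kane [14].

**Lemma 7** *Let $\chi\ne0$ be a polynomial of degree at most $\Delta\ge1$ on $\mathbb R^\nu$. Let $w$ have independent coordinates with densities bounded by one. Then $w$ lies within distance $\delta$ of a zero of $\chi$ with probability at most $8\nu^{3/2}\Delta^3\delta$.*

**Proof** Let $p$ be a univariate polynomial of degree at most $\Delta$. The inequality $|p'|>\Lambda|p|$ can hold only within $\Delta/\Lambda$ of a complex root. It therefore holds on a set of real measure at most $2\Delta^2/\Lambda$.

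Now let $p$ be vector valued, and let $u$ be a standard Gaussian vector. Wherever $\|p'\|>\Lambda\|p\|$, we have $|u^\top p'|>\Lambda|u^\top p|$ with probability at least $1/2$, because the inner products of $u$ with two unit vectors are exchangeable. By Fubini's theorem, $\|p'\|>\Lambda\|p\|$ holds on a set of measure at most $4\Delta^2/\Lambda$.

Apply this along each coordinate to the vector $\nabla^j\chi$ of all partial derivatives of order $j$, for $0\le j<\Delta$. Except with probability $4\nu\Delta^3/\Lambda$, we obtain $\|\nabla^j\chi(w)\|\le(\sqrt\nu\Lambda)^j|\chi(w)|$ for all $j$. Choose $\Lambda=1/(2\sqrt\nu\delta)$. Taylor's formula then gives

$$|\chi(w+d)-\chi(w)|\le(e^{1/2}-1)|\chi(w)|\quad\text{for }\|d\|\le\delta.$$

Since $\chi(w)\ne0$ almost surely, there is no zero in this ball. •

### 5.3 Reduction of the degeneracy

The next lemma is the main step of the analysis.

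**Lemma 8** *Let $0\le l<l_*$. Except with probability $13P^{-3}$,*

$$k(z^N,r_{l+1})\le5^{-(l+1)}\,k(z^N,r_l).$$

**Proof** Put $r=r_l$, $t=r^2$ and $h=t^2/\eta^2$. Then $r_{l+1}=r^5$, and $h$ is an integer between 1 and $K$. Condition on $N$ and on the history up to time $N-h$. Write

$$\bar z=z^{N-h},\qquad\bar k=k(\bar z,r/2),\qquad q=\lfloor5^{-(l+1)}\bar k\rfloor+1.$$

Let $z$ be $t$-close to $\bar z$. Between these triples each $s_i$ changes by at most $r/4$, and so does $\nabla_xL$ for each $y\in[0,1]^m$. Consequently

$$I(z,r/4)\subseteq I(\bar z,r/2),\qquad Y(z,r/4)\subseteq Y(\bar z,r/2),\qquad k(z,r/4)\le\bar k\le k(z,r).\tag{15}$$

Call $z$ *bad* if it is $t$-close to $\bar z$ and $k(z,r^5)\ge q$. By Lemma 5 and (15), it suffices to show that $z^N$ is bad with conditional probability at most $P^{-3}$. We may assume that bad triples exist, so that $1\le q\le\bar k$.

*(i) Types.* For each bad $z$, choose $y\in Y(z,r^5)$ and a set $Q\subseteq I(z,r^5)$ of $q$ indices at which $y_i\in\{0,1\}$. Let $S=\{i:0<y_i<1\}$. Then $S\subseteq I(z,r^5)$, and $S$ is disjoint from $Q$. The *type* of $z$ consists of $S$, $Q$ and the values $y_i$ for $i\notin S$.

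By (15), $y\in Y(\bar z,r/2)$. Its values outside $I(\bar z,r/2)$ are therefore determined by $\bar z$. At most $\bar k$ indices of $I(\bar z,r/2)$ lie outside $S$, and they include $Q$. A type is specified by listing these indices, their values, and their membership of $Q$. Hence there are at most $(4m+1)^{\bar k}\le P^{2\bar k}$ types.

*(ii) A polynomial model for each type.* Fix a type and one representative $(z^\circ,y^\circ)$ of it. Put

$$B=S\cup Q,\qquad J=J(x^\circ),\qquad G=\nabla^2g(x^\circ),\qquad\gamma=r/P^2.$$

Let $U_B\subseteq\mathbb R^B$ be spanned by the eigenvectors of $J_BJ_B^\top$ with eigenvalues at most $\gamma^2$. Let $U_B'$ be its orthogonal complement in $\mathbb R^B$, and let $\pi$ be the orthogonal projection of $\mathbb R^m$ onto $U_B$. Define $U_S$ and $U_S'$ in the same way. Lemma 6, applied at $z^\circ$ with tolerance $r/4$, and (15) give

$$k_B:=\dim U_B\le\bar k,\qquad k_S:=\dim U_S\le\bar k.$$

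The space $X=(J_B^\top U_B')^\perp$ has dimension $n-|B|+k_B$. The matrix $J_B$ maps $X$ into $U_B$. It maps $X^\perp$ into $U_B'$, with $\|J_Bd\|\ge\gamma\|d\|$ for $d\in X^\perp$.

Let $(z,y)$ be any bad triple of this type, with its chosen multiplier. Set $d=x-x^\circ$, $v=y-y^\circ\in\mathbb R^S$ and $\rho=P^{31}r^2$. Then $\|d\|\le\rho$, $\|\alpha-\alpha^\circ\|\le\rho$ and $\|b-b^\circ\|\le\rho^2$. At both triples, $\|\nabla_xL\|$ and the values $|s_i|$ for $i\in B$ are at most $r^5$. Taylor expansion therefore gives

$$\bigl\|\bigl(b-b^\circ+Jd+\tfrac12G[d,d]\bigr)_B\bigr\|\le Pr^5+P^2\rho^3\le P^2r^5,\tag{16}$$

$$\|\alpha-\alpha^\circ+J^\top v+W(x^\circ,y^\circ+v)d\|\le2r^5+\tfrac12P^2\rho^2\le P^2\rho^2.\tag{17}$$

In particular, $\|J_Bd\|\le P^2\rho^2$ and $\|J^\top v\|\le P^3\rho$.

Decompose $d=d_0+d_1\in X\oplus X^\perp$ and $v=v_0+v_1\in U_S\oplus U_S'$. We have $J_Bd_0\perp J_Bd_1$ and $J^\top v_0\perp J^\top v_1$. Hence

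$$\|d_1\|\le P^2\rho^2/\gamma=P^{66}r^3,\qquad\|v_1\|\le P^3\rho/\gamma=P^{36}r.$$

Apply $\pi$ to (16), noting that $\pi J_Bd=J_Bd_0$. Then drop $d_1$ and $v_1$ from the terms involving $G$ and $W$. This yields

$$\|\pi(b-b^\circ)+J_Bd_0+\tfrac12\pi G[d_0,d_0]\|\le P^2r^5+P^2\rho\|d_1\|\le2P^{99}r\,t^2,$$

$$\|\alpha-\alpha^\circ+J^\top(v_0+v_1)+W(x^\circ,y^\circ+v_0)d_0\|\le P^2\bigl(\rho^2+\|d_1\|+\rho\|v_1\|\bigr)\le2P^{69}r\,t.$$

It follows that the scaled increment $((\alpha-\bar\alpha)/t,\ (b-\bar b)/t^2)$ lies within $P^{100}r$ of the image of the map $\Gamma=(\Gamma_1,\Gamma_2)$ given by

$$\Gamma_1=\bigl[\alpha^\circ-\bar\alpha-J^\top(v_0+v_1)-W(x^\circ,y^\circ+v_0)d_0\bigr]/t,$$

$$\Gamma_2=\bigl[b^\circ-\bar b-J_Bd_0-\tfrac12\pi G[d_0,d_0]+w\bigr]/t^2,\qquad w\in\ker\pi.$$

The variables of $\Gamma$ fall into three groups.

| Group | Dimension | Degree of $\Gamma_1$, at most | Degree of $\Gamma_2$, at most |
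|---|---|---|---|
| $(d_0,v_1)$ | $p=n-q+k_B-k_S$ | 1 | 2 |
| $v_0$ | $k_S$ | 1 | 0 |
| $w$ | $m-k_B$ | 0 | 1 |

*(iii) One hypersurface for all types.* Let $D=r^{-1/5}=P^{100\cdot5^l}$. Consider the space $\mathcal P$ of polynomials on $\mathbb R^n\times\mathbb R^m$ with degree at most $PD$ in the first block and at most $D$ in the second. Then

$$\dim\mathcal P\ge\frac{(PD)^nD^m}{n!\,m!}.$$

For $\chi\in\mathcal P$, the degrees of $\chi\circ\Gamma$ in the three groups are at most $PD+2D$, $PD$ and $D$. Since $p\le P$ and $P^2\le D$, the linear map $\chi\mapsto\chi\circ\Gamma$ has rank at most

$$\frac{(PD+3D)^p}{p!}\,(PD+1)^{k_S}\,\frac{(D+m)^{m-k_B}}{(m-k_B)!}\le e^5\,\frac{(PD)^{n-q+k_B}D^{m-k_B}}{p!\,(m-k_B)!}.$$

We have $n!/p!\le P^{q+k_S}$ and $m!/(m-k_B)!\le P^{k_B}$. The rank is therefore at most $e^5P^{3\bar k}D^{-q}\dim\mathcal P$.

The choice of $q$ gives $D^q>P^{20\bar k}$. So the ranks for all the types sum to at most $e^5P^{-15\bar k}\dim\mathcal P$, which is less than $\dim\mathcal P$. Consequently a single non-zero $\chi\in\mathcal P$ vanishes on the images of all the maps $\Gamma$.

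*(iv) Probability.* The polynomial $\chi$ depends only on the history on which we have conditioned, and its degree is at most $2PD$. If $z^N$ is bad, the vector (14), with $j=N$, lies within $P^{100}r$ of a zero of $\chi$. This vector is independent of that history. By Lemma 7, the conditional probability is at most

$$8P^{3/2}(2PD)^3P^{100}r\le64P^{105}r^{2/5}\le P^{-3}.\qquad•$$

### 5.4 The switching test and feasibility

**Lemma 9** *The probability that (T1) holds and the switching test fails is $O(P^{-2})$.*

**Proof** We have $k(z^N,r_0)\le m$ and $l_*\le P$. By Lemma 8 and the definition of $l_*$, we have $k(z^N,\omega)=0$ except with probability $13P^{-2}$. Assume this and (T1), and let $x,I,y$ be as in Step 2.

By (11), $y\in Y(z^N,\omega/2)$, so Lemma 6 gives (T3). If (T2) failed at an index $i$, rounding $y_i$ to 0 or 1 would change $\nabla_xL$ by at most $P\omega^2$. This would give $k(z^N,\omega)\ge1$. Hence (T2) holds.

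Let $H$ be the restriction of the quadratic form $W=W(x,y)$ to $\ker J_I$. By (3), (5) and (9), its eigenvalues are at least $-\mu-2P^3\mu/\omega^2>-\omega$. If (T4) fails, $H$ therefore has a unit eigenvector $u$ with eigenvalue in $(-\omega,\omega)$. We choose $u$ as a function of $z^N$, so that it is independent of $\xi^{N+1}$.

By Lemma 5, we may assume that $z^{N+1}$ is $\eta$-close to $z^N$. Then $\|x^{N+1}\|\le R-1$, so (9) holds there. Let $s'$ be the constraint values at $z^{N+1}$, and put $y_i'=\psi'(s_i')$ and $d=x^{N+1}-x$.

For $i\notin I$, the value $s_i'$ has the sign of $s_i$ and magnitude greater than $\omega/2$. Thus $|y_i'-y_i|\le2\mu/\omega$. With $v=(y'-y)_I$, subtracting the two stationarity conditions gives

$$\|\eta\xi^{N+1}+J_I^\top v+W(x,y')d\|\le P^{62}\eta^2.\tag{18}$$

Hence $\|J_I^\top v\|\le P^{33}\eta$, and (T3) yields $\|y'-y\|\le P^{34}\omega^3\le\omega^2/2$. By (T2) and (3), both $|s_i|$ and $|s_i'|$ are at most $2\mu/\omega^2$ for $i\in I$. Expanding these constraints gives $\|J_Id\|\le P^{62}\eta^2$. By (T3), $d$ lies within $P^{62}\omega^3\eta$ of its projection $d_0$ onto $\ker J_I$.

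Substituting these estimates in (18) yields

$$\|\eta\xi^{N+1}+J_I^\top v+Wd_0\|\le\omega\eta.$$

Now $u^\top J_I^\top v=0$ and $|u^\top Wd_0|\le\omega P^{30}\eta$. It follows that $|u^\top\xi^{N+1}|\le P^{31}\omega$. This event has probability at most $P^{31}\omega$. •

The drift in (8) steadily relaxes the inequality constraints. This is what makes a fixed penalty parameter sufficient without a constraint qualification.

**Lemma 10** *Let $\mathcal E=\emptyset$. The probability that both $g(0)+b^N\le0$ and $\max_i(g_i(x^N)+b_i^N)>\omega$ is $O(P^{-2})$.*

**Proof** Except with probability $O(P^{-2})$, all of the following hold:

$$\|a\|\le P,\quad\|b^0\|\le P,\quad Z\le P^{-10},\quad\|\alpha^{2K}-\alpha^0\|\le P^{-9},\quad\Bigl|\sum_{j=0}^{2K-1}\eta\,(\xi^{j+1})^\top x^j\Bigr|\le P^{-9}.$$

The first two bounds follow from fourth moments, and the third is (13). The last two follow from second moments, the final sum being a martingale with variance at most $2P^{-22}$.

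Suppose that $g(0)+b^N\le0$ holds but $g(0)+b^0\le0$ does not. Then some $g_i(0)+b_i^0$ lies in $(0,3P^{-4}]$. This has probability at most $3mP^{-4}/\sigma\le3P^{-2}$. We may therefore assume that $g(0)+b^0\le0$. It follows that $\Phi_0(x^0)\le\Phi_0(0)\le P^{-7}$. By (4) and the bounds above, $\Phi_{2K}(x^{2K})\ge-2P^{-6}$.

Call $j$ *infeasible* if $\max_i(g_i(x^j)+b_i^j)>\omega$, and let $\iota_j$ be the indicator of this event. We have $0<\psi'<1$ everywhere, $\psi'\ge\frac12$ on $[0,\infty)$, and $P^{20}\eta^2\le\omega$. Hence (10) gives

$$\Phi_{j+1}(x^{j+1})\le\Phi_{j+1}(x^j)\le\Phi_j(x^j)+\eta\,(\xi^{j+1})^\top x^j+\eta^2\|\zeta^{j+1}\|_1-\tfrac12P^{20}\eta^2\iota_j.$$

Summing over $0\le j<2K$ yields $\frac12P^{20}\eta^2\sum_j\iota_j\le3P^{-6}$. So at most $6P^{-2}K$ of these indices are infeasible. Since $N$ is uniform on $K$ indices and independent of the path, the result follows. •

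### 5.5 Main results

We count operations in exact real arithmetic. One *iteration* is an inner step, a merit evaluation in Step 1.1, or a Newton step. Each needs one evaluation of the problem functions and their first two derivatives, and at most one symmetric eigenvalue computation or linear solve.

**Theorem 1** *Let A1, A2 and (6) hold. Then:*

*(i) Algorithm 1 reaches the switching test in at most $P^{C\exp(2\sqrt{\ln m})}$ iterations, where $C$ is an absolute constant.*

*(ii) The probability, over $(a,b)$ and the choices of the algorithm, that problem (1) is confined and the test fails is at most $1/P$.*

*(iii) Whenever the test is passed, Step 3 converges to a strict local minimizer $x_*$ of $\Pi$. For $0<\epsilon<1/2$, it is within $\epsilon$ of $x_*$ after $\lceil\log_2\log_2(1/\epsilon)\rceil$ steps. Either $x_*$ is a regular local minimizer of (1), or it is infeasible and $\theta$ has a Clarke subgradient there of norm at most $(M+\|a\|)P^{-8}$.*

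**Proof** By Lemma 2, Step 1 takes at most $2K(\mu^{-10}+2K+1)\le\omega^{-310}$ iterations. By (7), this gives (i) with $C=10^6$.

In Algorithm 1, $\Phi_N$ is the merit function of the given problem. From (2), (4) and (10),

$$\Pi(x^N)-\Pi(0)\le2cm\sqrt{2P\mu}<1.$$

Thus (T1) holds whenever the problem is confined. Lemmas 4 and 9 bound the probability in (ii) by $O(P^{-2})$, which is at most $1/P$ for $P\ge P_0$.

Part (iii) follows from Lemmas 3 and 1. •

**Theorem 2** *Let A1, A2 and (6) hold, and let all the constraints be inequalities. Outside an event of probability at most $1/P$, the following is true. If problem (1) is confined and the starting point is feasible for it, then Algorithm 1 converges to a regular local minimizer of (1), whose multipliers are at most $P^8$. For $0<\epsilon<1/2$, it comes within $\epsilon$ of this minimizer in at most*

$$P^{C\exp(2\sqrt{\ln m})}+\lceil\log_2\log_2(1/\epsilon)\rceil$$

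*iterations.*

**Proof** As above, confinement implies (T1). By Lemmas 4, 9 and 10, outside an event of probability $O(P^{-2})$, the two hypotheses imply that the test is passed and that $s_i(x^N)\le\omega$ for all $i$. By Lemma 3, the limit then has $s_i=0$ for $i\in I$ and $s_i<0$ otherwise. It is feasible, so case (a) of Lemma 1 applies. The iteration count is that of Theorem 1. •

**Remark 1** For a quadratic objective and linear constraints, $F$ is affine, so one Newton step gives $x_*$ exactly. The bound does not involve any condition number of the constraint matrix.

**Remark 2** The noise in the right-hand sides cannot be omitted. Under the constraint $x_1^2\le0$, no perturbation of the objective produces a regular minimizer.

## 6 Summary and Conclusions

We have bounded the work needed before a penalty-barrier method can safely switch to the Newton method. The analysis requires Lipschitz Hessians, confinement to a ball, and Gaussian noise in the linear objective term and the right-hand sides. It requires no regularity of the constraints or of the solutions. For inequality constraints and a feasible start chosen independently of the noise, the algorithm finds a regular local minimizer with high probability. In the general case it may instead find an infeasible strict local minimizer of the penalty function.

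The iteration bound is polynomial for fixed $m$, and subexponential in $n+m$ when $P$ is polynomial in $n+m$. We have not proved a bound polynomial in $m$. The exponent arises because each application of Lemma 8 raises the tolerance to a fixed power, and about $\sqrt{\ln m}$ applications are needed. The constants are far too large for computation, and no claim is made about practical performance.
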